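\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ffam}{\mathfrak{F}}
\newcommand{\VC}{\mathrm{VCdim}}
\newcommand{\Tc}{T_{\mathrm{ctx}}}
\newcommand{\concat}{\mathbin{\Vert}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A Short Proof of the Tight Sample Complexity of Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Srebro and Li showed that hard-attention Transformers with depth $L$, $W$ parameters and input length $T$ have VC dimension $O(WL\log(TW))$, and that some have VC dimension $\Omega(WL\log(TW/L))$. We prove both bounds from first principles. The lower bound follows from one observation: a single block with $O(q)$ parameters computes a triangle wave with $Tq$ teeth. This replaces both their retrieval machine and the lower bound for ReLU networks that they cite. The upper bound needs only calculus and linear algebra in place of Warren's theorem. The same arguments give their bounds for chain-of-thought learning, with a lower bound in which every intermediate token is zero.
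\end{abstract}

\section{Introduction}

A Transformer reuses its weights at every position, so its size does not depend on the input length $T$. Its statistical capacity does. \citet{YSL} determined this dependence for hard attention, ReLU feed-forward layers and unrestricted real weights: with depth $L$ and $W$ parameters, the largest VC dimension lies between $\Omega(WL\log(TW/L))$ and $O(WL\log(TW))$. They proved corresponding bounds for learning from a chain of thought (CoT), in the model of \citet{Joshi}.

Their proof has several separate ingredients. The upper bound rests on the theorem of \citet{Warren} from real algebraic geometry. The lower bound takes the better of two constructions. For $WL\log T$, the context holds a table of all label patterns, each layer reads one entry, and a gate passes the requested entry to an accumulator. For $WL\log(W/L)$, the proof imports the bit-extraction networks of \citet{BHLM}. The CoT lower bound adds a third construction, in which the Transformer runs binary counters to write the table on its scratchpad. Other recent work treats softmax attention \citep{Dooley}, delta linear attention \citep{SuLiu} and CoT learning of general classes \citep{HMM,Li}. We know of no other proof of the hard-attention bounds. \textbf{Can they be obtained from one construction, without either imported theorem?}

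\paragraph{Transformer VC-Dimension.}
Section~\ref{sec:vc} shows that they can. Let $\Lambda(x)$ be the distance from $x$ to the nearest integer. One attention head reduces a number modulo $1/(2T)$, and $O(q)$ ReLU units draw $q$ teeth on the interval that remains. So a block computes $x\mapsto\Lambda(Bx)$ with $B=2Tq$, and $L$ blocks compute $\Lambda(B^Lx)$. A wave of this frequency, applied to a linear form with $n$ weights, shatters $nL\log B$ points. Taking $n\approx W$ and $q\approx W/L$ gives both terms of the lower bound at once. There is no table, gate or accumulator, because the scale of the input selects the label. For the upper bound we keep the usual layer-by-layer count. It needs only a weak form of Warren's theorem, which we prove in three short paragraphs.

\paragraph{Autoregressive CoT with Transformers.}
In Section~\ref{sec:cot}, the same count gives the upper bound for teacher forcing, and the same wave gives the lower bound after four blocks that read the prompt. The generator writes zeros until it answers. The full lower bound then holds for every generation length $T'$, whereas \citet{YSL} assume $T'=\Omega(WL\log(W/L))$ for it.

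\medskip
Most of our ingredients are old. Counting layer by layer is due to \citet{BMM}, building on \citet{GJ}, and \citet{YSL} applied it to attention scores. Lemma~\ref{lem:signs} uses the critical point method with its standard perturbation by high even powers \citep{GV,BPR}. Shattering with a wave is the idea of the classical $\sin(ax)$ example \citep{Vapnik}. \citet{KS} stored labels in the orbit of a chaotic map, and \citet{SuLiu} use that device for delta linear attention. Composing ReLU waves goes back to \citet{Montufar} and \citet{Telgarsky}, and selecting a stored number by a linear form appears in \citet{BMM}. From \citet{YSL} we also take the quadratic attention score and the subtraction of the retrieved position. Our contribution is to use that subtraction as reduction modulo the period of a ReLU wave, which makes the rest of the machinery unnecessary.

\section{Preliminaries: Transformers and Autoregressive CoT}\label{sec:prelim}

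We use the model of \citet{YSL}. Arithmetic is exact, logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $\sigma(z)=\max(z,0)$. A sequence of length $T$ has rows indexed by $t=0,\dots,T-1$.

\subsection{Transformers}

\paragraph{Transformer Layers.}
Depth counts blocks, and a block is an attention sublayer followed by a feed-forward network (FFN). The dimension may change between blocks. Either sublayer may have a residual connection, which passes through a trainable affine map if the dimensions differ.

\paragraph{Hard Attention.}
A head applies trainable affine maps to row $t$ to obtain $Q_t,K_t,V_t$. At position $i$ it returns the average of $V_t$ over those $t\le i$ that maximize $\langle Q_i,K_t\rangle$. A head may have its own value dimension and trainable output projection. The sublayer adds up its heads.

\paragraph{Feed-Forward Network.}
An FFN acts on each row by at most $D_0$ trainable affine maps with ReLUs between them. Here $D_0$ is an absolute constant. We take $D_0\ge3$, which permits two nested ReLU layers, as in the output gate of \citet{YSL}.

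\paragraph{Hypothesis Classes.}
Let $h$ be the last row after the last block. A \emph{classifier} takes $H\in\R^{T\times d}$ and returns $\mathbf 1[\langle w,h\rangle>0]$, with $w$ trainable. A \emph{generator} takes a string over a finite alphabet $\Sigma$, and adds a fixed, arbitrary positional encoding to a trainable token embedding. It applies a trainable matrix to $h$ and returns the token with the largest logit, breaking ties by a fixed rule. Every entry of every trainable matrix or vector counts as a parameter, so an architecture has at least two. Varying the parameters of one architecture gives a hypothesis class. We write $\Ffam^{01}_{L,W}$ and $\Ffam_{L,W}$ for the families of classifier classes and generator classes with depth at most $L$ and at most $W$ parameters.

\subsection{Autoregressive Next-Token Generation}

Given a prompt $X\in\Sigma^T$, a generator appends its own output $T'$ times. The appended string is the \emph{trace}, and its last token is the \emph{answer}. Put $\Tc=T+T'$. A \emph{CoT learner} for $\mathcal F$ sees i.i.d.\ prompts with their traces under an unknown $f_*\in\mathcal F$. For every prompt distribution and every $f_*$, it must return, with probability at least $1-\delta$, a predictor of the answer with error at most $\varepsilon$. \emph{Teacher forcing} returns any $f\in\mathcal F$ that reproduces all the observed traces.

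\section{VC-Dimension of Transformers}\label{sec:vc}

The two theorems of this section are Theorems 1 and 2 of \citet{YSL}. Their proofs below are complete and use no cited result.

\subsection{Upper Bound}

\begin{theorem}[VC Dimension Upper Bound]\label{thm:upper}
Let $W\ge L\ge1$ and $T\ge1$. Every $\mathcal F\in\Ffam^{01}_{L,W}$ has $\VC(\mathcal F)=O(WL\log(TW))$ on inputs of length $T$.
\end{theorem}

\paragraph{Step 1: Counting Sign Patterns.}
We find a critical point of one polynomial for each pattern, and count these points by a dimension argument.

\begin{lemma}\label{lem:signs}
If $p_1,\dots,p_M$ are real polynomials of degree at most $D$ on $\R^W$, then the vector $(\mathbf 1[p_i(\theta)\ge0])_{i\in[M]}$ takes at most $(2MD+1)^W$ values.
\end{lemma}

\begin{proof}
Choose one witness $v\in\R^W$ for each value. After adding a small positive constant to every $p_i$, the witnesses keep their patterns and no $p_i$ vanishes at any of them. Put $E=2MD+1$ and
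\[
P=\prod_{i=1}^M p_i^2,\qquad F(\theta)=P(\theta)-\gamma\sum_{j=1}^W\theta_j^{E+1},
\]
with $\gamma>0$ so small that $F>0$ at every witness.

Since $E+1$ is even and exceeds $\deg P$, the function $F$ tends to $-\infty$ at infinity. For each witness $v$, it therefore attains a maximum on the closed set $\{\theta:p_i(v)p_i(\theta)\ge0\text{ for all }i\}$. This maximum is positive, so no $p_i$ vanishes at the maximizer. Hence the maximizer is an interior point, and is a critical point of $F$ with the same signs as $v$. We obtain a set $Z$ of critical points, one for each pattern.

On $Z$ we have $\theta_j^E=\partial_jP/(\gamma(E+1))$, and the right side has degree less than $E$. So a monomial with some exponent at least $E$ agrees on $Z$ with a polynomial of smaller total degree. By induction, every polynomial agrees on $Z$ with a combination of the $E^W$ monomials whose exponents are all below $E$. Every function on the finite set $Z$ is a polynomial, so $|Z|\le E^W$.
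\end{proof}

\paragraph{Step 2: Counting Computations.}
A Transformer makes its discrete choices in $O(L)$ rounds, and Lemma~\ref{lem:signs} applies to each round.

\begin{lemma}\label{lem:growth}
Let $R=(D_0+1)L+1$. On any $N$ inputs of length at most $T$, a class in $\Ffam^{01}_{L,W}$ or $\Ffam_{L,W}$ produces at most $(9RNW^2T^3)^{WR}$ output vectors.
\end{lemma}

\begin{proof}
Run the network on all $N$ inputs together, in at most $R$ rounds of questions of the form ``is $p\ge0$?''. An attention sublayer is one round, which asks about all $\langle Q_i,K_t-K_{t'}\rangle$ and so finds the maximizers. An FFN layer is one round, which asks about its pre-activations. The last round asks about $-\langle w,h\rangle$, or about all differences of logits, and so finds the outputs. There are at most $W$ heads, units and tokens, since each has a parameter of its own. Thus a round has at most $M=NW^2T^3$ questions.

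Fix the answers in the rounds before round $\rho$. Each earlier head is then a fixed average, and each earlier ReLU is zero or the identity. The embeddings have degree at most $1$ in the parameters, and a round applies at most two trainable affine maps in succession. So the rows entering round $\rho$ are fixed polynomials of degree at most $2\rho-1$, and its questions concern fixed polynomials of degree at most $4\rho\le4R$. By Lemma~\ref{lem:signs}, they can be answered in at most $(9RM)^W$ ways. Multiply over the rounds.
\end{proof}

\paragraph{Putting It Together.}
For any $A\ge1$,
\begin{equation}\label{eq:solve}
2^N\le(AN)^{WR}\quad\Longrightarrow\quad N\le2WR\log(2AWR),
\end{equation}
because $z=N/(WR)$ satisfies $2^z\le AWRz\le2AWR\cdot2^{z/2}$. If $N$ inputs are shattered, Lemma~\ref{lem:growth} gives the hypothesis of \eqref{eq:solve} with $A=9RW^2T^3$. As $R=O(L)$ and $L\le W$, Theorem~\ref{thm:upper} follows. \done

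\subsection{Lower Bound}

\begin{theorem}[VC Dimension Lower Bound]\label{thm:lower}
Let $L,T\ge1$ and $W\ge128L$. Some $\mathcal F\in\Ffam^{01}_{L,W}$ has $\VC(\mathcal F)\ge2^{-11}\,WL\log(TW/L)$ on inputs of length $T$.
\end{theorem}

The triangle wave $\Lambda(x)=\mathrm{dist}(x,\mathbb Z)$ is even, has period $1$, and satisfies $\Lambda(x)\equiv\pm x\pmod 1$. Hence
\begin{equation}\label{eq:compose}
\Lambda(B\Lambda(x))=\Lambda(Bx)\qquad\text{for every integer }B\ge1.
\end{equation}
To avoid ties we work in the set $I$ of irrational numbers in $(0,\frac12)$, which $x\mapsto\Lambda(Bx)$ maps into itself.

\paragraph{Step 1: One Block Computes a Wave.}
We need one fact about each sublayer.
\begin{itemize}
\item \emph{Lookup.} If row $t$ contains $t$ and $t^2$, then the last position can fetch row $\lfloor r\rfloor$ for any non-integer $r\in(0,T)$ that it holds. Indeed, the query $(2r-1,-1)$ and key $(t,t^2)$ give the score $(r-\frac12)^2-(r-\frac12-t)^2$, whose unique maximizer is $t=\lfloor r\rfloor$.
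\item \emph{Piecewise-linear maps.} A continuous piecewise-linear function with breakpoints $z_1<\dots<z_b$ that vanishes left of $z_1$ needs only $b$ hidden units. It equals $\sum_i\Delta_i\,\sigma(z-z_i)$, where $\Delta_i$ is the change of slope at $z_i$.
\end{itemize}

\begin{lemma}[Wave Block]\label{lem:wave}
Let $q\ge1$ be an integer and $B=2Tq$. There is a block with $14q+47$ parameters that maps any sequence of rows $(t,t^2,x_t)$ to rows $(t,t^2,x'_t)$ with $x'_t\in[0,\frac12]$, such that $x'_{T-1}=\Lambda(Bx_{T-1})$ whenever $x_{T-1}\in I$.
\end{lemma}

\begin{proof}
Write $x=x_{T-1}$. One head looks up $r=2Tx$ with the scalar value $-t/(2T)$, which is added to the third coordinate through a residual connection. If $x\in I$, that coordinate of the last row becomes
\[
z=x-\frac{\lfloor2Tx\rfloor}{2T}\in\Bigl[0,\frac1{2T}\Bigr],\qquad\text{and}\qquad Bz=Bx-q\lfloor2Tx\rfloor\equiv Bx\pmod1.
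\]
The FFN applies the function that equals $\Lambda(Bz)$ on $[0,\frac1{2T}]$ and $0$ elsewhere. This function is continuous and has $2q+1$ breakpoints. Two more units copy $t,t^2\ge0$. The query, key, value and projection have $8+8+4+3$ parameters, and the FFN has $7(2q+3)+3$.
\end{proof}

\paragraph{Step 2: One Weight Stores Many Labels.}

\begin{lemma}\label{lem:code}
For any $y_0,\dots,y_{m-1}\in\{0,1\}$ there is $a\in I$ with $\mathbf 1[\Lambda(2^ka)>\frac14]=y_k$ for all $0\le k<m$.
\end{lemma}

\begin{proof}
Take any $z_m\in I$ and work backwards by $z_k=|y_k-z_{k+1}|/2$. Then $z_k\in I$, $\Lambda(2z_k)=z_{k+1}$, and $z_k>\frac14$ exactly when $y_k=1$. By \eqref{eq:compose}, $a=z_0$ has $\Lambda(2^ka)=z_k$.
\end{proof}

\paragraph{Putting It Together.}
Let $q=\lfloor W/(128L)\rfloor$, $n=Lq$, $B=2Tq$ and $m=\lceil L\log B\rceil$. For $j\in[n]$ and $0\le k<m$, let the input $H^{j,k}$ have rows
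\[
(t,\;t^2,\;0,\;u)\in\R^{3+n},\qquad u=2^kB^{-L}e_j,
\]
where $e_j$ is the $j$th standard basis vector. Given labels $y_{j,k}$, let $a_j\in I$ encode $(y_{j,k})_{k<m}$ as in Lemma~\ref{lem:code}, and put $a=(a_1,\dots,a_n)$.

Stack $L$ wave blocks, and let the first treat a row $(t,t^2,x,u)$ as $(t,t^2,x+\langle a,u\rangle)$. Its query can read this linear form directly. Its FFN computes the three coordinates in one extra layer of three ReLU units, which is exact where it matters since $t,t^2,z\ge0$. On $H^{j,k}$ the computation starts from $\langle a,u\rangle=2^kB^{-L}a_j$, and this lies in $I$ because $2^k<B^L$. By Lemma~\ref{lem:wave} and \eqref{eq:compose}, it ends with
\[
\Lambda\bigl(B^L\cdot2^kB^{-L}a_j\bigr)=\Lambda(2^ka_j).
\]
Subtract $\frac14$ using the last bias and take $w=(0,0,1)$. The output is $y_{j,k}$, so the $nm$ inputs are shattered.

The wider rows add $6n$ parameters to the first head, the extra layer has $3n+12$, and $w$ has $3$. The total is $(14q+47)L+9n+15\le85Lq\le W$. Finally, $W/L\le256q$ gives $n\ge W/256$ and $TW/L\le128B\le B^8$. Therefore $nm\ge nL\log B\ge2^{-11}WL\log(TW/L)$. \done

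\section{Autoregressive CoT with Transformers}\label{sec:cot}

The same lemmas give the CoT bounds. To pass between dimensions and sample sizes we use the two classical results stated in Appendix~\ref{app:pac}.

\subsection{Upper Bound for Teacher Forcing}

Let $\ell_f(X,Z)$ be $0$ if the trace of $f$ on $X$ is $Z$, and $1$ otherwise. The VC dimension of $\{\ell_f:f\in\mathcal F\}$ is the \emph{trace shattering dimension} of \citet{YSL}.

\begin{theorem}[CoT Upper Bound]\label{thm:cotupper}
For $W\ge L\ge1$, every $\mathcal F\in\Ffam_{L,W}$ has trace shattering dimension $O(WL\log(\Tc W))$. For $\varepsilon,\delta\in(0,\frac12]$, teacher forcing learns $\mathcal F$ from
$O\bigl((WL\log(\Tc W)\log(1/\varepsilon)+\log(1/\delta))/\varepsilon\bigr)$ examples.
\end{theorem}

\begin{proof}
We have $\ell_f(X,Z)=0$ exactly when $f$ predicts each token of $Z$ from $X$ and the preceding tokens of $Z$. So the losses on $N$ pairs are determined by the outputs of $f$ on $NT'$ fixed strings of length at most $\Tc$. Apply Lemma~\ref{lem:growth}, and then \eqref{eq:solve} with $A=9RT'W^2\Tc^3$. The sample bound follows from Theorem~\ref{thm:pac}(i), since a correct trace has a correct answer.
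\end{proof}

\subsection{Lower Bound Without a Scratchpad}

\begin{theorem}[CoT Lower Bound]\label{thm:cotlower}
There is an absolute constant $C_0$ with the following property. Let $L\ge5$, $W\ge C_0L$, $T'\ge1$ and $T\ge4+\log\log\Tc$. Then there are $\mathcal F\in\Ffam_{L,W}$ and a set $\mathcal X\subseteq\Sigma^T$ of $\Omega(WL\log(\Tc W/L))$ prompts such that, for every $y:\mathcal X\to\{0,1\}$, some $f\in\mathcal F$ has trace $0^{T'-1}\concat y(X)$ on every $X\in\mathcal X$. For $\varepsilon\le\frac18$ and $\delta\le\frac1{100}$, every CoT learner for $\mathcal F$ needs $\Omega(WL\log(\Tc W/L)/\varepsilon)$ examples.
\end{theorem}

In the terminology of \citet{YSL}, $\mathcal X$ is \emph{answer shattered}. Their lower bounds are the case of large $T'$ and $T=O(\log\log T')$. The alphabet has size at most $W$, so it is constant when the Transformer has constant size.

\paragraph{Step 1: The Prompts.}
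Let $S=\Tc-1$ be the context length at the last step. Put
\[
q=\Bigl\lfloor\frac W{C_0L}\Bigr\rfloor,\quad n=Lq,\quad B=2Sq,\quad L'=L-4,\quad m=\lceil L'\log B\rceil,\quad s=\lceil\log(2S)\rceil.
\]
Then $s\le S$ and $s\le4\log\Tc\le2^{T-2}$. Also $\log B\le s+\log q\le sq$, so $m\le ns$. Each $0\le k<m$ can therefore be written as $k=gs-1-i$ with $g\in[n]$ and $0\le i<s$. Let $\Sigma=\{0,\dots,n\}$. For $j\in[n]$, the prompt $X^{j,k}$ consists of the $T-2$ binary digits of $i$, most significant first, followed by the tokens $g$ and $j$. Given labels $y_{j,k}$, choose $a_1,\dots,a_n\in I$ by Lemma~\ref{lem:code}.

\paragraph{Step 2: Reading the Prompt.}
For any reals $\alpha_1,\dots,\alpha_n$, an FFN with $2n$ hidden units can multiply $\lambda\in[0,1]$ by the $\alpha_c$ named by an index $c\in[n]$. It applies a piecewise-linear function with breakpoints $2,3,\dots,2n+1$ such that
\begin{equation}\label{eq:scale}
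\phi(2c+\lambda)=\alpha_c\lambda.
\end{equation}
Embed the token $c_t$ at position $t$ as $(t,t^2,2^{-t},c_t)$, followed by a constant number of zero coordinates for intermediate results. Residual connections keep these results, and unused sublayers have zero weights. On the string $X^{j,k}\concat0^{T'-1}$, the first four blocks act as follows.
\begin{enumerate}
\item The FFN computes $v_t=\sigma(c_t)-\sigma(c_t-2^{-t})$, which is $2^{-t}$ if $c_t\ne0$ and $0$ otherwise.
\item A head with zero query averages $S2^{T-3}v_t$ over all $S$ rows. The last row receives $i+\frac34$, where $\frac34$ comes from the nonzero tokens $g$ and $j$. Two lookups fetch $g$ and $j$ from rows $T-2$ and $T-1$.
\item A lookup at $r=i+\frac34$ fetches $2^{-i}$. Using \eqref{eq:scale}, the FFN multiplies it by $\alpha_g=2^{gs-1}B^{-L'}$, which gives $\lambda=2^kB^{-L'}<1$.
\item Using \eqref{eq:scale} again, the FFN multiplies $\lambda$ by $a_j$. It has no residual connection and outputs rows $(t,t^2,x_t)$ with $x_{S-1}=2^kB^{-L'}a_j\in I$.
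\end{enumerate}

\paragraph{Putting It Together.}
Append $L'$ wave blocks for length $S$. Compose the last affine map with $(t,t^2,x)\mapsto o=x-\frac14-(S-1-t)$. Give token $1$ the logit $o$, token $0$ the logit $-o$, and all other tokens the logit $0$. Before the last step, the output row has $t\le S-2$ and $x\le\frac12$, so $o<0$ and the generator writes $0$. At the last step the context is therefore $X^{j,k}\concat0^{T'-1}$. Then $o=\Lambda(2^ka_j)-\frac14\ne0$, and the generator writes $y_{j,k}$.

The embedding, the decoder and the first four blocks have $O(n)$ parameters, and the wave blocks have $O(Lq)=O(n)$. This is at most $W$ when $C_0$ is large enough. Since $n\ge W/(2C_0)$, $L'\ge L/5$ and $\Tc W/L\le2C_0B$, the number of prompts is $nm=\Omega(WL\log(\Tc W/L))$. Each trace is determined by its answer. So a CoT learner for $\mathcal F$ is an ordinary learner for the class of all binary functions on $\mathcal X$, and Theorem~\ref{thm:pac}(ii) applies. \done

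\section{Discussion}

\paragraph{Architectural Conventions.}
The wide input, the scalar-valued head and the second hidden layer in Theorem~\ref{thm:lower} matter only when $L=1$. For $L\ge2$, one can use input rows $(t,t^2,2j+2^kB^{-(L-1)})$ with $2^k<B^{L-1}$ and spend the first block on \eqref{eq:scale}. Up to constants, the bound then holds with embedding dimension $3$, square value matrices and one hidden layer per FFN. When $T=1$ the heads contribute nothing, and we recover the $\Omega(WL\log(W/L))$ bound of \citet{BHLM} for ReLU networks.

\paragraph{Other Attention Rules.}
The proofs of Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:cotupper} apply unchanged to leftmost and rightmost hard attention. The proof of Theorem~\ref{thm:cotlower} uses averaging once, and it uses the positional feature $2^{-t}$. Both belong to the model of \citet{YSL}, although their scratchpad needs only the features $t$ and $t^2$.

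\paragraph{Open Problems.}
We have not narrowed the gap between $\log(TW)$ and $\log(TW/L)$. It is more than a constant factor only when $TW/L=W^{o(1)}$, and it already appears in the bounds of \citet{BHLM} for ReLU networks.

\appendix
\section{Technical Preliminaries}\label{app:pac}

A class of binary functions \emph{shatters} a set if it realizes every labeling of that set. Its \emph{VC dimension} is the largest size of a shattered set. The following facts are used only for the sample sizes in Section~\ref{sec:cot}, where the domains are finite.

\begin{theorem}[Classical PAC Bounds]\label{thm:pac}
Let $\mathcal H$ be a class of binary functions on a finite set, with VC dimension $d$.
\begin{enumerate}
\item[(i)] \citep{BEHW} There is an absolute constant $C$ such that the following holds for every distribution and all $\varepsilon,\delta\in(0,\frac12]$. With probability at least $1-\delta$ over an i.i.d.\ sample of size at least $C(d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon$, every $h\in\mathcal H$ that vanishes on the sample has mean at most $\varepsilon$.
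\item[(ii)] \citep{EHKV} Let $d\ge2$, $0<\varepsilon\le\frac18$ and $0<\delta\le\frac1{100}$. A learning rule that achieves error at most $\varepsilon$ with probability at least $1-\delta$, for every distribution and every target in $\mathcal H$, needs at least $(d-1)/(32\varepsilon)$ examples.
\end{enumerate}
\end{theorem}

\end{document}
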